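# The Stability Radius of Variational Dynamic Programming: A Sharp $d^{-1/2}$ Law and an Exponential Lower Bound for Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regulation of a $d$-dimensional plant whose drift is a well-conditioned linear map plus a $\delta$-Lipschitz perturbation, with quadratic costs and an entropy penalty. LQR control tolerates a value of $\delta$ independent of $d$. We show that the variational Riccati controller of Lambert, Bach and Bonnabel tolerates, in the worst case, $\delta$ of order $d^{-1/2}$ and no more. Below this order, every solution of its implicit equations is stabilizing. Above it, we construct for each temperature a plant on which the exactly solved recursion returns an exponentially destabilizing policy, and on which mixtures of up to $\exp(c\delta^2d)$ Gaussians return *the same* policy. For small $\delta$, a Kullback-Leibler (KL) residual of $\exp(-C\delta^2d)$ at every step certifies stability, whereas $\exp(-c\delta^2d)$ does not. Deleting one Hessian term from the equations restores a dimension-free tolerance.

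## I. INTRODUCTION

We study the regulation to the origin, over a horizon $T$, of the system
$$x_{k+1}=f(x_k)+Bu_k+\nu_k,\qquad \nu_k\sim\mathcal N(0,\Gamma),\tag{1}$$
where $x_k\in\mathbb R^d$, $u_k\in\mathbb R^m$, $m\le d$, the noises are independent and $x_0$ is given. Writing $|x|_Q^2=x^\top Qx$, the stage cost is $\frac12|x|_Q^2+\frac12|u|_R^2$ and the terminal cost is $\frac12|x|_{P_T}^2$, with $Q,R,P_T,\Gamma\succ0$. Policies are random, and negentropy is penalized at a temperature $\varepsilon>0$.

### A. Basics of Variational Dynamic Programming

Lambert, Bach and Bonnabel [1] approximate the policy and the value function together, by one density $q_k(x,u)$. Its conditional $q_k(u|x)$ is the policy, and $-\varepsilon\log q_k(x)$ stands for the value function. Starting from $q_T(x)=\mathcal N(0,\varepsilon P_T^{-1})$, their recursion for (1) is, up to additive constants,
$$q_k\in\arg\min_{q\in\mathcal P}\ \mathrm{KL}\big(q\,\|\,e^{-g_k/\varepsilon}\big),\tag{2}$$
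$$g_k(x,u)=\tfrac12|x|_Q^2+\tfrac12|u|_R^2-\varepsilon\,\mathbb E_\nu\log q_{k+1}\big(f(x)+Bu+\nu\big).$$
Here $\mathrm{KL}(q\|p)=\int q\log(q/p)$, also for unnormalized $p$. The *residual* of step $k$ is $\eta_k=\mathrm{KL}(q_k\|\pi_k)$, where $\pi_k\propto e^{-g_k/\varepsilon}$ is normalized. We write $\mathcal P_N$ for the mixtures of at most $N$ nondegenerate Gaussians, with free weights, means and full covariances.

### B. The Variational Riccati Equations

For $\mathcal P=\mathcal P_1$, write $q_k=\mathcal N(\mu_k,\Sigma_k)$, with
$$q_k(x)=\mathcal N(\alpha_k,\varepsilon P_k^{-1}),\qquad q_k(u|x)=\mathcal N\big(\beta_k+K_k(x-\alpha_k),\varepsilon S_k^{-1}\big).$$
The stationarity conditions of (2) are
$$\mathbb E_{q_k}\nabla g_k=0,\qquad \mathbb E_{q_k}\nabla^2g_k=\varepsilon\Sigma_k^{-1}.\tag{3}$$
These are the variational Riccati equations of [1, Proposition 2]. The second condition reads
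$$\begin{aligned}S_k&=R+B^\top P_{k+1}B,\qquad K_k=-S_k^{-1}B^\top P_{k+1}\mathbb E_{q_k}[Df],\\ P_k&=Q-K_k^\top S_kK_k+\mathbb E_{q_k}\big[Df^\top P_{k+1}Df+H_k\big],\end{aligned}\tag{4}$$
where $H_k=\sum_i[P_{k+1}(f(x)+Bu-\alpha_{k+1})]_i\,\nabla^2f_i(x)$.

For $f(x)=Ax$ one obtains the LQR policy $\mathcal N(\mathcal K(P^0_{k+1})x,\varepsilon\mathcal S(P^0_{k+1})^{-1})$. Here $P_T^0=P_T$, $P_k^0=\mathcal R(P_{k+1}^0)$, and
$$\mathcal S(P)=R+B^\top PB,\qquad \mathcal K(P)=-\mathcal S(P)^{-1}B^\top PA,$$
$$\mathcal R(P)=Q+A^\top PA-\mathcal K(P)^\top\mathcal S(P)\mathcal K(P).$$

### C. Considered Problem

The authors of [1] suggest that the averaging in (4) may improve robustness, and they propose mixtures as a way to refine the method. We ask how much nonlinearity the recursion can be guaranteed to withstand, and how much mixtures can add.

We call the plant *$\delta$-nonlinear* if $f(x)=Ax+h(x)$, where $h(0)=0$, $\sup\|Dh\|\le\delta$, and $h$ has bounded continuous second derivatives. The bound on the latter enters none of our constants. We call the problem *$\Lambda$-conditioned* if $\|A\|,\|B\|\le\Lambda$ and the eigenvalues of $Q,R,P_0^0,\dots,P_T^0$ lie in $[1/\Lambda,\Lambda]$. Matrix norms are operator norms unless stated otherwise.

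The *stability radius* $\delta_N(d,\Lambda)$ is the supremum of the $\delta$ with the following property. For any fixed $\varepsilon,\Gamma,x_0$, the moments $\mathbb E|x_k|^2$ are bounded uniformly over $k\le T$, all horizons $T$, all $\Lambda$-conditioned $\delta$-nonlinear problems, and all policies obtained from (2) with $\mathcal P=\mathcal P_N$.

### D. Related Works

*a) On Gaussian approximations in control and filtering.* Local Gaussian approximations of maximum entropy policies are developed in [2], [3]. The recursion of [1] avoids local expansions and is tested there on a pendulum, without a stability theorem. Karvonen et al. [4] give sufficient conditions for the stability of Gaussian filters, with dimension-dependent error bounds. In differential dynamic programming, Hessians of the dynamics are known to make the backward pass indefinite at times; see [5] for a recent account. In our examples all precision matrices are positive definite and every step is solved globally.

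*b) On approximate dynamic programming.* Fitted value iteration can diverge [6]. Conversely, stability follows from suitable statewise stopping criteria or residual bounds [7], [8]. The residual $\eta_k$ is only an average under the fitted distribution, and we determine how small it must be.

*c) On variational inference.* Katsevich and Rigollet [9] bound the error of one Gaussian projection for concentrated smooth targets. We use the convexity of the Gaussian objective for log-concave targets [10]. We also use the entropy decomposition of Jaakkola and Jordan [11], which shows that $N$ components gain at most $\log N$. Mixtures for well-separated modes are analyzed asymptotically in [12], and approximation rates appear in [13]. A backward recursion can amplify small errors, so we need a further step: we prove that the optimal mixture factorizes *exactly*. We know of no earlier determination of the stability radius of (2).

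### E. Main Contributions and Paper Organization

- In Section II, we prove stability for well-conditioned problems when $\delta\le c/\sqrt d$. For $\delta\le c$, we prove it when $\eta_k\le e^{-C\delta^2d}$ at every step, or when $H_k$ is deleted.
- In Section III, we show that both thresholds are sharp up to their constants. We also show that a dimension-free radius requires $e^{\Omega(d)}$ mixture components.
- In Section IV, we construct the plants, which depend on the temperature, and work out the case of one unstable mode.

## II. STABILITY OF THE VARIATIONAL RICCATI CONTROLLER

Let $F_k(x)=f(x)+B(\beta_k+K_k(x-\alpha_k))$ be the mean closed-loop map. Our first result covers every solution of (3), whether or not it is a minimizer, and needs no symmetry of $f$. Its proof is in Appendix A.

**Proposition 1.** For every $\Lambda\ge1$ there are $c_1,C_1>0$ and $\gamma<1$ with the following property. Consider a $\Lambda$-conditioned, $\delta$-nonlinear problem with $\delta\le c_1$, at any temperature, and any solution of (3) for $k=T-1,\dots,0$. Suppose that

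(a) $\delta\le c_1/\sqrt d$, or

(b) $\eta_k\le\exp(-C_1\delta^2d)$ for all $k<T$.

Then $\frac12P_k^0\preceq P_k\preceq\frac32P_k^0$, and
$$|F_k(x)-F_k(x')|_{P_{k+1}}\le\gamma|x-x'|_{P_k},\tag{5}$$
$$\mathbb E|x_k|^2\le C_1\big(|x_0|^2+\varepsilon d+\operatorname{tr}\Gamma\big).\tag{6}$$
For $\delta\le c_1$, the same conclusions hold without (a) or (b) for the LQR policy, and for every solution of (3) with $H_k$ deleted from (4). ∎

## III. LIMITS OF VARIATIONAL DYNAMIC PROGRAMMING

### A. Gaussians and Their Mixtures

Our main result shows that (a) is sharp. It also gives a single plant that defeats all mixtures up to exponential size.

**Proposition 2.** There are absolute constants $c_2,C_2>0$ with the following property. Let $\varepsilon>0$ and $C_2/\sqrt d\le\delta\le1$. There are a single-input $\delta$-nonlinear plant, with $f$ smooth and odd, and weights $Q,R$, such that the following hold for all $T$, $\Gamma$, $x_0$, all $P_T=\operatorname{diag}(p_T,I)$ with $p_T\in[1,8]$, and all $N\le\exp(c_2\delta^2d)$.

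1. The problem is $8$-conditioned, and (2) has a minimizer in $\mathcal P_N$ at every step.
2. All choices of minimizers give the same affine Gaussian policy, which does not depend on $N$.
3. Under this policy, $\mathbb E|x_k|^2\ge c_2\,\varepsilon\,(10/9)^{2k}$ for $1\le k\le T$.

The admissible $P_T$ include the identity and the stationary LQR solution. ∎

Propositions 1 and 2 immediately give the following.

**Corollary 1.** For $\Lambda\ge8$ and $d\ge C_2^2$,
$$\frac{c_1(\Lambda)}{\sqrt d}\le\delta_1(d,\Lambda)\le\frac{C_2}{\sqrt d}.$$
Moreover, $\delta_N(d,\Lambda)\le C\sqrt{\log(2N)/d}$ whenever the right side is at most $1$, where $C$ is absolute. ∎

### B. Prescribed Gains with Exponentially Small Residuals

A *core* is a linear system $(A_0,B_0)$ with state $s\in\mathbb R^{d_0}$ and weights $Q_0,R\succ0$. We denote its LQR maps by $\mathcal S_0,\mathcal K_0,\mathcal R_0$. The next result, proved in Appendix C, says that states which never act on the core can force the recursion to adopt any value matrix for it.

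**Proposition 3.** Fix a core and any $\Pi\succ0$. There are $c_3,C_3>0$, depending only on these data, with the following property. For $\varepsilon>0$ and $C_3/\sqrt d\le\delta\le1$, one can append $d-d_0$ uncontrolled states that do not act on the core. The resulting plant is $\delta$-nonlinear, with $A=\operatorname{diag}(A_0,0,\frac12I)$, $Q=\operatorname{diag}(Q_0,I,\frac34I)$ and $P_T=\operatorname{diag}(\Pi,I)$. For all $T$, $\Gamma$ and $k<T$, problem (2) has a unique minimizer in $\mathcal P_1$, and
$$q_k(u|x)=\mathcal N\big(\mathcal K_0(\Pi)s,\ \varepsilon\mathcal S_0(\Pi)^{-1}\big),\qquad\eta_k\le\exp(-c_3\delta^2d).$$
With another choice of the appended dynamics, for which no residual bound is claimed, all minimizers in $\mathcal P_N$ give this policy for every $N\le\exp(c_3\delta^2d)$. ∎

In particular, condition (b) is sharp even for plants that need no stabilization.

**Corollary 2.** There are absolute $c,C>0$ such that, for $\varepsilon>0$ and $C/\sqrt d\le\delta\le1/4$, some $66$-conditioned $\delta$-nonlinear problem has the following properties. The map $f$ is a $\frac34$-contraction, the Gaussian recursion has $\eta_k\le e^{-c\delta^2d}$ at every step, and its policy gives $\mathbb E|x_k|^2\ge\varepsilon4^k/8$ for $1\le k\le T$.

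*Proof.* Take $Q_0=I$, $R=1$ and
$$A_0=\begin{pmatrix}0&0\\1/2&0\end{pmatrix},\qquad B_0=\begin{pmatrix}1\\0\end{pmatrix},\qquad\Pi=\begin{pmatrix}1&-8\\-8&65\end{pmatrix}.$$
Then $\|A\|=1/2$, and the eigenvalues of $\Pi$ lie in $[1/66,66]$. The conditioning follows from $Q\preceq\mathcal R(P)\preceq Q+A^\top PA$. Since $\mathcal K_0(\Pi)=(2,0)$ and $\mathcal S_0(\Pi)=2$, the first coordinate is doubled at each step and receives policy noise of variance $\varepsilon/2$. ∎

### C. Discussion

Take $\delta=C_2/\sqrt d$ with $d$ large in Proposition 2. The plant is then almost linear. By Proposition 1, both LQR and the recursion without $H_k$ keep the second moments bounded. The optimal cost therefore grows at most linearly in $T$, while the cost of the variational policy grows exponentially.

*Remark 1.* The residual $\eta_k$ is the gap between the objective at $q_k$ and its minimum over all densities. Hence the destabilizing sequence of Corollary 2 solves (2) to within $e^{-c\delta^2d}$ for *every* family that contains the Gaussians. For no such family can optimization to that tolerance guarantee stability.

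*Remark 2.* These are worst-case results for exact expectations. The plants are tuned to $\varepsilon$, so they do not contradict the limit $\varepsilon\to0$ for a fixed plant discussed in [1]. For $N>1$ we prove only an upper bound on $\delta_N$. We do not show that exponentially many components suffice.

## IV. CONSTRUCTION OF THE PLANTS

Dividing $x$ and $u$ by $\sqrt\varepsilon$ replaces $h$ by $h(\sqrt\varepsilon\,\cdot)/\sqrt\varepsilon$ and $\Gamma$ by $\Gamma/\varepsilon$. It preserves $\delta$, $\Lambda$ and $\eta_k$. From now on, including in the appendices, we take $\varepsilon=1$.

The state is $x=(s,w,y)\in\mathbb R^{d_0}\times\mathbb R^r\times\mathbb R^n$. The value distribution places $y$ near the sphere of radius $\sqrt n$. There, a radial displacement of order $\Psi/\sqrt n$ changes the next cost by $\Psi$. A small nonlinearity can thus insert an extra cost $\Psi(s,w)$ into the recursion. Its $s$-part will corrupt the gain. Its $w$-part will create many wells, which use up the components of any mixture.

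### A. The Appended Dynamics

Let $L=b\sqrt r$, where $b\ge1$ will be a large constant. A *well set* is a set $\mathcal W=-\mathcal W\subset\{0,\pm b\}^r$ that contains $0$ and whose points are at mutual distance at least $L$.

Well sets of size at least $e^{r/8}$ exist by the Gilbert-Varshamov argument. Take a maximal set $\mathcal C$ of sign vectors with pairwise $|\langle\sigma,\sigma'\rangle|\le r/2$. By Hoeffding's inequality, each member excludes at most a fraction $2e^{-r/8}$ of the cube. Then $\{0\}\cup\pm b\,\mathcal C$ is such a well set.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac13,\infty)$. Put
$$\zeta(w)=\tfrac12\sum_{a\in\mathcal W}\chi\Big(\frac{|w-a|}{L}\Big)\big(|w-a|^2-|w|^2\big),\qquad W(w)=\tfrac12|w|^2+\zeta(w).$$
The summands have disjoint supports and $|a|\le L$. Hence $\zeta$ is smooth and even, with $\|\nabla^j\zeta\|\le CL^{2-j}$ for $j=0,1,2$. Moreover,
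$$W\ge\tfrac12\operatorname{dist}(\cdot,\mathcal W)^2,\qquad W(w)=\tfrac12|w-a|^2\ \text{ if }a\in\mathcal W,\ |w-a|\le L/4.\tag{7}$$

Fix a smooth $\rho_0$ with values in $[0,1]$, supported in $[\frac14,2]$ and equal to $1$ on $[\frac12,\frac32]$. With $Y\sim\mathcal N(0,I_n)$, define
$$\rho(y)=\rho_0(|y|/\sqrt n)\,\big(v_0+v_1(|y|^2/n-1)\big),$$
where $v_0,v_1$ solve $\mathbb E\rho(Y)=1$ and $\mathbb E[\rho(Y)(|Y|^2-n)]=0$. The matrix of this linear system is $\operatorname{diag}(1,2)+O(e^{-cn})$. So for large $n$, $(v_0,v_1)=(1,0)+O(e^{-cn})$. Radial symmetry and integration by parts give
$$\mathbb E\rho(Y)=1,\qquad\mathbb E\nabla\rho(Y)=0,\qquad\mathbb E\nabla^2\rho(Y)=0.\tag{8}$$
For $j=0,1,2$ we have $\|\nabla^j\rho\|\le Cn^{-j/2}$ everywhere, and $\|\nabla^j(\rho-1)\|\le Ce^{-cn}$ on the *shell* $\{\frac12\le|y|/\sqrt n\le\frac32\}$.

Given a smooth even function $\psi(s)$, let $\Psi(s,w)=\psi(s)+\zeta(w)$ and
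$$f(s,w,y)=\Big(A_0s,\ \ 0,\ \ \frac y2\sqrt{1+\frac{8\rho(y)\Psi(s,w)}{|y|^2}}\,\Big),\qquad Bu=(B_0u,0,0).\tag{9}$$
The square root is understood to be $1$ near $y=0$. We take $Q=\operatorname{diag}(Q_0,I_r,\frac34I_n)$.

The next lemma solves the mixture recursion on this plant. Its proof is in Appendix B.

**Lemma 1.** Fix a core and $M\ge2$. There are $b_0,C_0$, depending only on these data, such that the following holds for $b\ge b_0$, $r\ge1$, $n\ge C_0L^2$ and every well set $\mathcal W$. Suppose $\|\nabla^j\psi\|\le ML^{2-j}$ for $j=0,1,2$. Suppose also that matrices $M^{-1}I\preceq\Pi_k\preceq MI$, $k\le T$, satisfy for $k<T$
$$\Pi_k=\mathcal R_0(\Pi_{k+1})+\mathbb E_{\mathcal N(0,\Pi_k^{-1})}\nabla^2\psi,\tag{10}$$
$$\mathcal R_0(\Pi_{k+1})+\nabla^2\psi(s)\succeq M^{-1}I\quad\text{for all }s.\tag{11}$$
Then (9) is smooth, odd and $(C_0L/\sqrt n)$-nonlinear, with $A=\operatorname{diag}(A_0,0,\frac12I)$.

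Let $P_T=\operatorname{diag}(\Pi_T,I)$ and $N\le\min(|\mathcal W|,e^{r/8})$. Then (2) has a minimizer in $\mathcal P_N$ at every step. Every minimizer is the product of a Gaussian mixture in $w$ and the density
$$q_k^*(s,u,y)=\mathcal N(s|0,\Pi_k^{-1})\ \mathcal N\big(u\,|\,\mathcal K_0(\Pi_{k+1})s,\mathcal S_0(\Pi_{k+1})^{-1}\big)\ \mathcal N(y|0,I).$$
If $\mathcal W=\{0\}$, the factor in $w$ is $\mathcal N(0,I)$. ∎

*Choice of dimensions.* Fix the core, $M$ and $b\ge b_0$. Given $C/\sqrt d\le\delta\le1$, take
$$r=\lfloor c\,\delta^2d\rfloor,\qquad n=d-d_0-r,\tag{12}$$
with $c$ small and then $C$ large. Then $r\ge c\delta^2d/2\ge1$, $n\ge d/2$ and $L^2/n\le2cb^2\delta^2$. So $n\ge C_0L^2$, and the plant is $\delta$-nonlinear.

### B. One Unstable Mode: Proof of Proposition 2

Take $A_0=5/2$, $B_0=Q_0=R=1$ and $\psi(s)=8\cos(s/\sqrt2)$. With $\Pi_k=p_k$, equation (10) becomes
$$p_k+4e^{-1/(4p_k)}=\mathcal R_0(p_{k+1}),\qquad\mathcal R_0(p)=1+\frac{25p}{4(1+p)}.\tag{13}$$
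The left side increases from $0$ to $\infty$, so it determines $p_k$. We have $1+4e^{-1/4}<4.12<33/8=\mathcal R_0(1)$ and $\mathcal R_0<29/4$. Hence $p_T\in[1,8]$ implies $p_k\in[1,8]$ for all $k$. Also $\mathcal R_0(p_{k+1})+\psi''\ge33/8-4=1/8$.

Lemma 1 therefore applies with $M=8$, the dimensions (12), and $|\mathcal W|\ge e^{r/8}$. It gives the existence of minimizers and item 2.

The LQR matrices are $\operatorname{diag}(p_k^0,I)$ with $p_k^0\in[1,8]$, which gives the conditioning. The stationary one has $p^0\approx6.41$, the positive root of $p^2=\frac{25}4p+1$.

The maximum of $\mathcal R_0(p)-p$ is $13/4$, attained at $p=3/2$. If $p_k>5/4$, then $4e^{-1/(4p_k)}>4e^{-1/5}>3.27$. Thus (13) implies
$$p_k\le\max\big(5/4,\ p_{k+1}-1/50\big).$$
The closed loop multiplies $s_k$ by $5/(2+2p_{k+1})$ and adds independent centered noise of variance at least $1/9$. The multiplier is always at least $5/18$. It is at least $10/9$ except possibly during the last $338$ steps, and at every step if $p_T=1$. Item 3 follows. ∎

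## V. CONCLUSION

For well-conditioned regulation problems, the Gaussian variational recursion has a worst-case stability radius of order $d^{-1/2}$. Beyond it, and for small $\delta$, certifying stability from the KL residual takes precision $e^{-\Theta(\delta^2d)}$. Mixtures cannot make the radius dimension-free with fewer than exponentially many components, whereas deleting $H_k$ does so. The exact order of $\delta_N$ for $N>1$ remains open.

## APPENDIX A: PROOF OF PROPOSITION 1

Here $C$ depends only on $\Lambda$. We choose a small $\tau>0$, then $c_1$ small, then $C_1$ large. We prove by backward induction that
$$\tfrac12P_k^0\preceq P_k\preceq\tfrac32P_k^0,\qquad|\alpha_k|_{P_k}\le\sqrt d.\tag{14}$$
This holds at $T$. Assume it at $k+1$, and write $P'=P_{k+1}$, $\alpha'=\alpha_{k+1}$, $z=(x,u)$ and $G=\Sigma_k^{-1}$.

Up to a constant, $g_k=\frac12|x|_Q^2+\frac12|u|_R^2+\frac12|f(x)+Bu-\alpha'|_{P'}^2$. Split it as $g^0+g^1$, where $g^0$ is the quadratic obtained for $h=0$. Then
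$$G^0:=\nabla^2g^0=\operatorname{diag}(Q,R)+[A\ B]^\top P'[A\ B],\qquad\Lambda^{-1}I\preceq G^0\preceq CI,$$
and $|\nabla g^1(z)|\le C\delta(|z|+\sqrt d)$.

*a) Second moment.* Integration by parts and (3) give $\mathbb E[z\cdot\nabla g_k]=d+m$. On the other hand,
$$z\cdot\nabla g_k\ge(\Lambda^{-1}-C\delta)|z|^2-C\sqrt d\,|z|.$$
For small $c_1$ this yields
$$\mathbb E|z|^2\le Cd,\qquad\mathbb E|\nabla g^1|^2\le C\delta^2d.\tag{15}$$

*b) Precision matrix.* Take $v$ with $|v|_G=1$ and put $\sigma=|v|_{G^0}$, so that $|v|\le C\sigma$. We show that $|1-\sigma^2|\le\tau$.

The variable $\xi=v^\top G(z-\mu_k)$ is standard normal. By (3) and integration by parts,
$$|1-\sigma^2|=|\mathbb E\,\partial_v^2g^1|=|\mathbb E[\xi\,\partial_vg^1]|\le C\delta\sqrt d\,\sigma.$$
This settles case (a).

Suppose now that (b) holds and $\delta\sqrt d>c_1$. Put $t^2=C_1\delta^2d/2$. For large $C_1$ we have $t^2\ge4$, so $\eta_k\le e^{-t^2-4}$. Let
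$$l=\log(q_k/\pi_k)=g_k-\tfrac12|z-\mu_k|_G^2+\text{const}.$$
Since $\eta_k=\mathbb E[l-1+e^{-l}]$, we have $\mathbb P(|l(z)|>1)\le e\eta_k$. The likelihood ratio of a shift by $\pm tv$ has $L^2(q_k)$ norm $e^{t^2/2}$. By Cauchy-Schwarz,
$$\mathbb P(|l(z\pm tv)|>1)\le(e\eta_k)^{1/2}e^{t^2/2}\le e^{-3/2}<1/4.$$
By (15) and Markov's inequality, there is thus a point $z$ with $|z|\le C\sqrt d$ such that $|l|\le1$ at $z$, $z+tv$ and $z-tv$.

The second difference of $l$ over these three points equals $t^2(\sigma^2-1)$ plus that of $g^1$. The latter is at most $C\delta t|v|(\sqrt d+t|v|)$ in absolute value. Hence
$$|1-\sigma^2|\le\frac4{t^2}+\frac{C\delta\sqrt d}{t}\sigma+C\delta\sigma^2\le\frac8{C_1c_1^2}+\frac{C\sigma}{\sqrt{C_1}}+Cc_1\sigma^2.$$
This again gives $|1-\sigma^2|\le\tau$. In both cases, $\|G-G^0\|\le C\tau$.

*c) Contraction.* We have $P_k=G_{xx}-G_{xu}G_{uu}^{-1}G_{ux}$ and $K_k=-G_{uu}^{-1}G_{ux}$. Applied to $G^0$, these formulas give $\mathcal R(P')$ and $\mathcal K(P')$. Therefore
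$$\|P_k-\mathcal R(P')\|+\|K_k-\mathcal K(P')\|\le C\tau,$$
and $\pm(P_k-\mathcal R(P'))\preceq Q/2$ for small $\tau$.

Recall that $x^\top(\mathcal R(P)-Q)x=\min_u\{|u|_R^2+|Ax+Bu|_P^2\}$. With (14) at $k+1$, this gives
$$\tfrac12(P_k^0-Q)\preceq\mathcal R(P')-Q\preceq\tfrac32(P_k^0-Q).$$
The first half of (14) follows.

With $A_c=A+B\mathcal K(P')$ and $\gamma_0^2=1-1/(3\Lambda^2)$, we also obtain
$$A_c^\top P'A_c\preceq\mathcal R(P')-Q\preceq P_k-Q/2\preceq\gamma_0^2P_k.\tag{16}$$
The map $x\mapsto F_k(x)-A_cx$ is $C(\tau+\delta)$-Lipschitz. So (5) holds with $\gamma=(1+\gamma_0)/2$.

*d) Means and moments.* The first equation in (3) is
$$G^0\mu_k=[A\ B]^\top P'\alpha'-\mathbb E\nabla g^1.\tag{17}$$
Eliminating the control block and using (15) gives $|\alpha_k-\mathcal R(P')^{-1}A_c^\top P'\alpha'|\le C\delta\sqrt d$. By (16), $\|P_k^{-1/2}A_c^\top P'^{1/2}\|\le\gamma_0$. Hence
$$|\alpha_k|_{P_k}\le\big(\gamma_0+C(\tau+\delta)\big)\sqrt d\le\sqrt d,$$
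which closes the induction.

By (15), $|F_k(0)|\le C\sqrt d$. Also $S_k\succeq R$. Minkowski's inequality and (5) give
$$(\mathbb E|x_{k+1}|^2_{P_{k+1}})^{1/2}\le\gamma(\mathbb E|x_k|^2_{P_k})^{1/2}+C\sqrt{d+\operatorname{tr}\Gamma},$$
and (6) follows.

*e) The two other policies.* If $H_k$ is deleted, then $G=\operatorname{diag}(Q,R)+\mathbb E\big[[Df\ B]^\top P'[Df\ B]\big]$. So $\|G-G^0\|\le C\delta$ and $\operatorname{tr}\Sigma_k\le Cd$. Equation (17) gives $|\mu_k|\le C\sqrt d+C\delta|\mu_k|$. Thus (15) holds, and c) and d) apply unchanged. For LQR we have $G=G^0$ and $\mu_k=0$, so only c) and the moment bound are needed. ∎

## APPENDIX B: PROOF OF LEMMA 1

Here $c,C$ depend only on the core and on $M$, never on $b,r,n,N,T$. We take $b$ large and $L^2/n$ small, finitely many times. Since $L\ge b$ and $N\le e^{L^2/(8b^2)}$, a factor $C(NL)^C$ can then be absorbed into $e^{-cL^2}$ by decreasing $c$.

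Besides Gaussian concentration and Pinsker's inequality, we use two standard facts.

- For Gaussians $q,p$, the coupling that realizes the Wasserstein distance $W_2(q,p)$ has the form $(Z+\Delta,Z)$, with $Z\sim p$ and $\Delta$ affine in $Z$. Moreover $\mathbb E|\Delta|^4\le3W_2^4$, and $W_2^2\le2\|\operatorname{Cov}p\|\,\mathrm{KL}(q\|p)$ by Talagrand's inequality [14].
- A polynomial of degree at most two in a Gaussian vector satisfies $\|\cdot\|_4\le3\|\cdot\|_2$ [15, Chapter 5].

*a) Size of the nonlinearity.* Let $\vartheta=8\rho\Psi/|y|^2$. It is supported where $\sqrt n/4\le|y|\le2\sqrt n$, and
$$|\vartheta|\le CL^2/n\le\tfrac12,\qquad|\nabla\vartheta|\le C(L/n+L^2/n^{3/2}).$$
The only nonzero block of $h$ is $\frac y2(\sqrt{1+\vartheta}-1)$. It is smooth and odd, with bounded second derivatives, and
$$\|Dh\|\le C|\vartheta|+C\sqrt n\,|\nabla\vartheta|\le CL/\sqrt n.$$

*b) Reformulation of one step.* Assume inductively that the state marginal of $q_{k+1}$ is the product of $\mathcal N(0,\Pi_{k+1}^{-1})$, a finite Gaussian mixture in $w$, and $\mathcal N(0,I_n)$. This holds at $T$. The next value of $w$ is pure noise, so its factor adds only a finite constant to $g_k$. Half the squared norm of the last block of $f$ is $|y|^2/8+\rho\Psi$. Completing the square in $u$ gives, up to a constant,
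$$g_k=\tfrac12|s|^2_{\mathcal R_0(\Pi_{k+1})}+\tfrac12|u-\mathcal K_0(\Pi_{k+1})s|^2_{\mathcal S_0(\Pi_{k+1})}+\tfrac12|y|^2+\psi(s)+W(w)+\Xi,$$
where $\Xi=(\rho(y)-1)\Psi(s,w)$.

Write $q^*=q_k^*$, $\Pi=\Pi_k$, $\omega=(2\pi)^{-r/2}e^{-W}$ and $\varphi_a=\mathcal N(a,I_r)$. Let
$$\tilde\psi(s)=\psi(s)+\tfrac12s^\top\big(\mathcal R_0(\Pi_{k+1})-\Pi\big)s-\text{const},$$
with the constant chosen so that $\mathbb E_{q^*}\tilde\psi=0$. Evenness and (10) give $\mathbb E_{q^*}\nabla\tilde\psi=0$ and $\mathbb E_{q^*}\nabla^2\tilde\psi=0$. Problem (2) amounts to minimizing
$$J(q)=\mathrm{KL}(q\|q^*\otimes\omega)+\mathbb E_q[\tilde\psi+\Xi].$$

Let $q_w$ be the $w$-marginal of $q$, and put $\bar q=q^*\otimes q_w$ and $t(q)=\mathrm{KL}(q\|\bar q)$. If $q\in\mathcal P_N$, then $\bar q\in\mathcal P_N$. By (8),
$$J(\bar q)=\mathrm{KL}(q_w\|\omega),\qquad J(q)=J(\bar q)+t(q)+\mathbb E_q[\tilde\psi+\Xi].\tag{18}$$
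We must show that minimizers exist and satisfy $q=\bar q$.

*c) Estimates for one Gaussian.*

**Lemma 2.** Let $\theta=M^{-2}$. For every Gaussian $q$ in $(s,u,w,y)$ and every Gaussian $p$ in $w$,
$$\mathbb E_q\tilde\psi\ge-(1-\theta)\,t(q),\qquad|\mathbb E_q\Xi|\le\frac{CL^2}{n}W_2^2(q,q^*\otimes p).$$

*Proof.* By (11), $\nabla^2\tilde\psi+\Pi\succeq\theta\Pi$. So $U=\tilde\psi+\frac{1-\theta}2|s|_\Pi^2$ is convex. Write the $s$-marginal as $q_s=\mathcal N(\mu,V^2)$ with $V\succ0$. With $Z$ standard normal,
$$\mathbb E_q\tilde\psi+(1-\theta)\mathrm{KL}(q_s\|q_s^*)=\mathbb EU(\mu+VZ)-(1-\theta)\log\det V+\text{const}.$$
This is convex in $(\mu,V)$, and it vanishes together with its gradient at $q_s^*$. It is therefore nonnegative. Since $\mathrm{KL}(q_s\|q_s^*)\le t(q)$, the first bound follows.

For the second, take the optimal coupling with $Z\sim q^*\otimes p$, and let $D^2=\mathbb E|\Delta|^2$. For $\tau\in[0,1]$, the $y$-part of $Z+\tau\Delta$ lies outside the shell with probability at most
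$$Ce^{-cn}+\mathbb P(|\Delta|>\sqrt n/4)\le Ce^{-cn}+CD^4/n^2.$$
The function $|\Xi|+\|\nabla^2\Xi\|$ is at most $CL^2$ everywhere, and at most $CL^2e^{-cn}$ when $y$ is in the shell. Its root mean square at $Z+\tau\Delta$ is thus at most $CL^2(1+D^2)/n$. This proves the bound when $D\ge1$.

Let $D<1$. By (8) and independence, $\Xi$, $\nabla\Xi$ and $\nabla^2\Xi$ have mean zero at $Z$. Since $\Delta$ is affine in $Z$, integration by parts gives $\mathbb E[\nabla\Xi(Z)\cdot\Delta]=0$. Taylor's formula and Cauchy-Schwarz then give
$$|\mathbb E_q\Xi|\le\int_0^1\mathbb E\big[\|\nabla^2\Xi(Z+\tau\Delta)\|\,|\Delta|^2\big]\,d\tau\le CL^2D^2/n.\qquad∎$$

**Lemma 3.** For every Gaussian $q$ there is $a\in\mathcal W$ such that
$$J(q)\ge c\,\mathrm{KL}(q\|q^*\otimes\varphi_a)-e^{-cL^2}.$$

*Proof.* Write $q_w=\mathcal N(\mu,\Sigma)$, and let $a$ be a well nearest to $\mu$. Put $\xi=w-a$ and
$$\sigma=\mathbb E|\xi|^2,\qquad\upsilon=\tfrac12(r+\log\det\Sigma),\qquad\kappa=\mathrm{KL}(q_w\|\varphi_a)=\sigma/2-\upsilon.$$
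We first show that
$$\mathrm{KL}(q_w\|\omega)=\mathbb EW-\upsilon\ge\kappa/400-e^{-cL^2}.\tag{19}$$

A scalar Gaussian with standard deviation $\varsigma$ lies within $\varsigma/5$ of $\{0,\pm b\}$ with probability at most $6/(5\sqrt{2\pi})<1/2$. Summing over coordinates gives $\mathbb E\operatorname{dist}(w,\mathcal W)^2\ge\operatorname{tr}\Sigma/50$. Also $|\mu-a|^2\le2\mathbb E\operatorname{dist}(w,\mathcal W)^2+2\operatorname{tr}\Sigma$. Hence $\sigma\le152\,\mathbb E\operatorname{dist}(w,\mathcal W)^2$, and (7) gives $\mathbb EW\ge\sigma/304$.

The arithmetic-geometric mean inequality gives $\upsilon\le\frac r2(1+\log(\sigma/r))$. So there is an absolute $C'$ such that $\sigma>C'r$ implies $\upsilon\le\sigma/1000$. In that case (19) follows from $\frac1{304}>\frac1{800}+\frac1{1000}$.

Suppose $\sigma\le C'r$. Couple $\xi=Z+\Delta$ optimally, with $Z$ standard normal. Then $D^2=\mathbb E|\Delta|^2$ satisfies $D^2\le2\kappa$ and $D^2\le2\sigma+2r\le Cr$. By (7),
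$$\begin{aligned}\kappa-\mathrm{KL}(q_w\|\omega)&\le\tfrac12\mathbb E\big[|\xi|^2;|\xi|>L/4\big]\\&\le2\mathbb E\big[|Z|^2;|Z|>L/8\big]+2\mathbb E\big[|\Delta|^2;|\Delta|>L/8\big]\\&\le e^{-cL^2}+CD^4/L^2\le e^{-cL^2}+C\kappa/b^2.\end{aligned}$$
This proves (19) for large $b$.

Finally, $\mathrm{KL}(q\|q^*\otimes\varphi_a)=t(q)+\kappa$ and $\|\operatorname{Cov}q^*\|\le C$. By (18), (19), Lemma 2 and Talagrand's inequality,
$$J(q)\ge\theta\,t(q)+\frac\kappa{400}-\frac{CL^2}{n}\big(t(q)+\kappa\big)-e^{-cL^2}.$$
Taking $L^2/n$ small concludes the proof. ∎

*d) The components occupy distinct wells.* From here on, $q=\sum_{j\le N}\lambda_jq_j$ is a candidate mixture, and subscripts $i,j$ index its components. Let $X\sim q$ have component label $\iota$. With $\mathsf H$ the discrete entropy, we have as in [11]
$$J(q)=\sum_j\lambda_jJ(q_j)-\mathsf H(\lambda)+\mathsf H(\iota|X).\tag{20}$$

Let $q^\circ$ be the uniform mixture of the $q^*\otimes\varphi_a$ over $N$ distinct wells. By (7) and $|\zeta|\le CL^2$, each of its components satisfies
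$$J(q^*\otimes\varphi_a)=\mathbb E\big[W(a+Z)-\tfrac12|Z|^2\big]\le e^{-cL^2}.$$
Using $\log(1+\sum_jx_j)\le\sum_j\sqrt{x_j}$, its conditional entropy is at most $N^{-1}\sum_{a\ne a'}\int\sqrt{\varphi_a\varphi_{a'}}\le Ne^{-L^2/8}$. Thus $J(q^\circ)\le-\log N+e^{-cL^2}$.

Now let $q\in\mathcal P_N$ satisfy $J(q)\le J(q^\circ)$. Choose $a_j$ for $q_j$ by Lemma 3, and put $\kappa_j=\mathrm{KL}(q_j\|q^*\otimes\varphi_{a_j})$. Then (20) gives
$$c\sum_j\lambda_j\kappa_j+\big(\log N-\mathsf H(\lambda)\big)+\mathsf H(\iota|X)\le2e^{-cL^2}.\tag{21}$$
The three terms are nonnegative. Applying Pinsker's inequality to the second, and then using the first, we get
$$\lambda_j\ge\frac1{2N},\qquad\kappa_j\le e^{-cL^2}\qquad\text{for all }j.\tag{22}$$

The $a_j$ are distinct. Indeed, if $a_i=a_j$ with $i\ne j$, then $\int\min(q_i,q_j)\ge1/2$ by (22). An entropy is at least one minus the largest probability, so
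$$\mathsf H(\iota|X)\ge\int\min(\lambda_iq_i,\lambda_jq_j)\ge\frac1{4N},$$
which contradicts (21).

By (22), the sublevel set $\{J\le J(q^\circ)\}$ lies in a compact set of nondegenerate parameters, on which $J$ is continuous. Minimizers therefore exist.

*e) Exact factorization.* Let $q$ be a minimizer, and put $t_j=t(q_j)$ and $t_{\max}=\max_jt_j$. We have $\kappa_j=t_j+\mathrm{KL}(\bar q_j\|q^*\otimes\varphi_{a_j})$. So $t_j\le e^{-cL^2}$, and both $q_j$ and $\bar q_j$ are within $e^{-cL^2}$ of $q^*\otimes\varphi_{a_j}$ in KL and in total variation. In particular $\|\operatorname{Cov}\bar q_j\|\le C$.

Since $\bar q=\sum_j\lambda_j\bar q_j$, the chain rule gives
$$t(q)=\sum_j\lambda_jt_j-\mathcal E,\qquad\mathcal E=\mathbb E_q\,\mathrm{KL}\big(q(\iota|X)\,\|\,\bar q(\iota|X)\big).$$
Apply Lemma 2 to each $q_j$, with $p=(q_j)_w$. With (18) and (22), this yields
$$J(q)-J(\bar q)\ge\Big(\theta-\frac{CL^2}n\Big)\sum_j\lambda_jt_j-\mathcal E\ge\frac{\theta\,t_{\max}}{4N}-\mathcal E.\tag{23}$$
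It remains to bound $\mathcal E$ by a small *multiple of* $t_{\max}$.

Let $l_j=\log(q_j/\bar q_j)$. We claim that, for all $i,j$,
$$\|l_j\|_{L^4(q_i)}\le CL^2\sqrt{t_j}.\tag{24}$$
Use affine coordinates $\xi$ in which $\bar q_j$ is standard normal. Since $t_j$ is small, the formula for the KL divergence between Gaussians gives
$$l_j=l^0+v\cdot\xi+\xi^\top\Omega\xi-\operatorname{tr}\Omega,\qquad|l^0|+|v|^2+\|\Omega\|_F^2\le Ct_j,$$
where $\|\cdot\|_F$ is the Frobenius norm. The reference Gaussians $q^*\otimes\varphi_a$ share one covariance, and $|a|\le L$. By the same formula, the mean $\mu$ and covariance $\Sigma$ of $q_i$ in these coordinates satisfy $|\mu|\le CL$ and $\|\Sigma-I\|_F\le C$. Hence
$$|\mathbb E_{q_i}l_j|=\big|l^0+v\cdot\mu+\mu^\top\Omega\mu+\operatorname{tr}(\Omega(\Sigma-I))\big|\le CL^2\sqrt{t_j},$$
$$\operatorname{Var}_{q_i}l_j=|v+2\Omega\mu|_\Sigma^2+2\|\Sigma^{1/2}\Omega\Sigma^{1/2}\|_F^2\le CL^2t_j.$$
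The moment inequality for quadratic polynomials proves (24).

For $\tau\in[0,1]$, define probabilities on the labels by $\varpi_j^\tau\propto\lambda_j\bar q_j(X)e^{\tau l_j(X)}$. They interpolate between the two posteriors in $\mathcal E$. The second derivative of their log-normalizer is $\operatorname{Var}_{\varpi^\tau}(l)$. So, for any fixed $i$,
$$\mathrm{KL}(\varpi^1\|\varpi^0)=\int_0^1\tau\operatorname{Var}_{\varpi^\tau}(l)\,d\tau\le\sum_{j\ne i}\sup_\tau\varpi_j^\tau\,(l_j-l_i)^2.$$
By (22),
$$\varpi_j^\tau\le\min(1,\varpi_j^\tau/\varpi_i^\tau)\le2NO_{ij},\qquad O_{ij}:=\min(1,q_j/q_i)+\min(1,\bar q_j/\bar q_i).$$
For $i\ne j$ the wells are distinct, so $\int\min(\varphi_{a_i},\varphi_{a_j})\le e^{-L^2/8}$. The total variation bounds above then give
$$\tfrac12\mathbb E_{q_i}O_{ij}^2\le\mathbb E_{q_i}O_{ij}\le\int\min(q_i,q_j)+\int\min(\bar q_i,\bar q_j)+\int|q_i-\bar q_i|\le e^{-cL^2}.$$
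Cauchy-Schwarz and (24) now yield
$$\mathcal E\le2N\sum_i\lambda_i\sum_{j\ne i}\|O_{ij}\|_{L^2(q_i)}\|l_j-l_i\|_{L^4(q_i)}^2\le CN^2L^4e^{-cL^2}t_{\max}\le\frac{\theta\,t_{\max}}{8N}.$$

Since $\bar q\in\mathcal P_N$ and $q$ is a minimizer, (23) forces $t_{\max}=0$. Thus $q=q^*\otimes q_w$, which closes the induction. If $\mathcal W=\{0\}$, then $\omega=\varphi_0$, and (18) gives $q_w=\varphi_0$. ∎

## APPENDIX C: PROOF OF PROPOSITION 3

Here constants depend only on the core and on $\Pi$.

*a) Prescribing the value matrix.* Put $\Theta_0=\Pi-\mathcal R_0(\Pi)$. Given a small $\tau>0$, let $\chi_1(t)=\chi(\tau'\log t)$, with $\tau'>0$ so small that $t|\chi_1'|+t^2|\chi_1''|\le\tau$. This function equals $1$ on $[0,1]$ and vanishes for large $t$. For a symmetric matrix $\Theta$, define
$$\psi(s)=\tfrac12\,s^\top\Theta s\ \chi_1(|s|/L).$$
Then $\|\nabla^2\psi-\chi_1\Theta\|\le3\tau\|\Theta\|$ everywhere, and $\nabla^2\psi=\Theta$ for $|s|\le L$.

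The linear map $\Theta\mapsto\mathbb E_{\mathcal N(0,\Pi^{-1})}\nabla^2\psi$ is therefore within $Ce^{-cL^2}$ of the identity. For large $b$, we can choose $\Theta=\Theta_0+O(e^{-cL^2})$ whose image is exactly $\Theta_0$. Then (10) holds with $\Pi_k=\Pi$ for all $k$. Moreover,
$$\mathcal R_0(\Pi)+\nabla^2\psi=(1-\chi_1)\mathcal R_0(\Pi)+\chi_1\Pi+O(\tau+e^{-cL^2}).$$
We fix $\tau$ small. Then (11) and the other bounds required in Lemma 1 hold for all large $b$, with an $M$ independent of $b$ and $r$.

We apply Lemma 1 with the dimensions (12). Taking $|\mathcal W|\ge e^{r/8}$ proves the statement on mixtures. Taking $\mathcal W=\{0\}$ gives the unique Gaussian minimizer $q_k=q^*\otimes\varphi_0$.

*b) The residual.* For $\mathcal W=\{0\}$ we have $\pi_k\propto q_ke^{-\tilde\psi-\Xi}$, and both $\tilde\psi$ and $\Xi$ have mean zero under $q_k$. Hence
$$\eta_k=\log\mathbb E_{q_k}e^{-\tilde\psi-\Xi}.$$
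Split according to whether $y$ lies in the shell. When $b$ is large and $L^2/n$ is small, which (12) allows, we get uniformly in $s$
$$\mathbb E_ye^{-\Xi}\le\exp(CL^2e^{-cn})+Ce^{CL^2-cn}\le1+e^{-cL^2}.$$

The function $\psi-\frac12s^\top\Theta_0s$ is $O(e^{-cL^2})$ on $|s|\le L$ and $O(|s|^2)$ elsewhere. So its mean is $O(e^{-cL^2})$, and $|\tilde\psi|\le Ce^{-cL^2}$ on that ball. By (11), the even function $\tilde\psi+\frac12|s|_\Pi^2$ is strongly convex, so it is at least $|s|^2/(2M)-1$. Consequently
$$\mathbb E_se^{-\tilde\psi}\le\exp(Ce^{-cL^2})+C\int_{|s|>L}e^{-|s|^2/(2M)}\,ds\le1+Ce^{-cL^2}.$$
For large $b$ this gives $\eta_k\le e^{-cL^2}$. By (12), $L^2\ge c\,\delta^2d$, which completes the proof. ∎
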